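# Dominant Z-Eigenpairs of Tensor Kronecker Products Need Not Decouple, and a Short Proof When One Factor Is Nonnegative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colley, Nassar, and Gleich state that dominant Z-eigenpairs of two real symmetric tensors always multiply to give a dominant Z-eigenpair of their Kronecker product. This statement is false, so it has no proof at full strength. We give a counterexample for every order $k\ge3$ and all dimensions $m,n\ge2$. We then give a short, self-contained proof for the case where one factor is nonnegative, which is known in quantum information theory. The same proof covers a factor that is orthogonally diagonalizable or close to rank 1. For arbitrary real symmetric factors, the dominant eigenvalue exceeds its predicted magnitude by a factor of at most $\min(m,n)^{(k-2)/2}$, which is optimal up to a constant depending on $k$. Finally, when both factors are nonzero and nonnegative and $k\ge3$, as in higher-order graph matching, *every* dominant eigenvector decouples.

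## 1. Introduction

Kronecker products of tensors appear in hypergraph spectra (Shao, 2013), hypergraph dynamics (Pickard et al., 2023), and network alignment (Mohammadi et al., 2017). They are often too large to form, so one wants to find their dominant eigenpairs from the factors. Write $\rho(\mathcal A)$ for the magnitude of a dominant Z-eigenvalue of $\mathcal A$. The main theorem of Colley, Nassar, and Gleich (2020, Thm. 3.3) asserts that dominant eigenpairs of real symmetric tensors *decouple*. This is equivalent to

$$\rho(\mathcal B\otimes\mathcal A)=\rho(\mathcal A)\,\rho(\mathcal B).\tag{1.1}$$

The identity holds for matrices, but it fails already for $2\times2\times2$ tensors. Consider the symmetric tensor whose nonzero entries are

$$\mathcal C(1,1,1)=1,\qquad \mathcal C(1,2,2)=\mathcal C(2,1,2)=\mathcal C(2,2,1)=-1 .$$

At $x=(\cos\theta,\sin\theta)$ its cubic form is $\cos^3\theta-3\cos\theta\sin^2\theta=\cos3\theta$, so $\rho(\mathcal C)=1$. At the unit vector $(1,0,0,1)/\sqrt2$, the cubic form of $\mathcal C\otimes\mathcal C$ is $2^{-3/2}$ times the sum of the squared entries of $\mathcal C$. Hence

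$$\rho(\mathcal C\otimes\mathcal C)\ \ge\ 4\cdot 2^{-3/2}=\sqrt2\ >\ 1=\rho(\mathcal C)^2 .$$

So we cannot give a simpler proof of the theorem as stated. We instead locate the error and prove corrected statements.

The closest earlier work is in quantum information theory, where the complex, nonsymmetric analogue of (1.1) is additivity of the geometric measure of entanglement. Werner and Holevo (2002) refuted additivity with an antisymmetric tensor. Zhu, Chen, and Hayashi (2010, Thm. 5) proved it when one factor is nonnegative. They also showed that it fails for generic real tensors of large order, using the test vector above (their §5). The unrestricted identity nevertheless recurs: Pickard et al. (2023) quote it, and Cochrane (2020, Prop. 3.3) states it for general tensors, citing Derksen (2016).

After fixing notation (§2), we establish four results:

1. counterexamples for all $k\ge3$ and $m,n\ge2$ (§3.2);
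2. a short proof of decoupling when one factor is nonnegative, orthogonally diagonalizable, or close to rank 1 (§3.1 and §3.3);
3. a replacement for (1.1) under the original hypotheses, sharp up to a constant depending on $k$ (§3.4);
4. decoupling of every dominant eigenvector when both factors are nonzero and nonnegative and $k\ge3$ (§4).

To our knowledge, the threshold for "close to rank 1" in the second result, the upper bound in the third, and the fourth result are new.

## 2. Definitions & Preliminaries

### 2.1. Tensors and their eigenvectors

Throughout, $\mathcal A$ and $\mathcal B$ are real symmetric tensors with $k\ge2$ modes and dimensions $m$ and $n$. Vector norms are Euclidean. We write $\|\cdot\|_2$ for the matrix operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\mathcal B|$ for the entrywise absolute value. Contraction is

$$\mathcal A(u_1,\dots,u_k)=\sum_{\mathbf i\in[m]^k}\mathcal A(\mathbf i)\,u_1(i_1)\cdots u_k(i_k).$$

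A dot marks an uncontracted mode, and $\mathcal Au^p$ is the contraction of $p$ modes with $u$.

A *Z-eigenpair* $(\lambda,u)$ satisfies $\mathcal Au^{k-1}=\lambda u$ and $\|u\|=1$. Set

$$\rho(\mathcal A)=\max_{\|u\|=1}|\mathcal Au^k| .$$

By Lagrange multipliers, each maximizer $u$ is a Z-eigenvector with eigenvalue $\mathcal Au^k$. These eigenpairs are called *dominant*.

For an orthogonal matrix $Q$ with columns $q_1,\dots,q_n$, let $\mathcal B_Q(\mathbf j)=\mathcal B(q_{j_1},\dots,q_{j_k})$ be the tensor $\mathcal B$ written in that basis. This change of basis preserves $\rho$ and $\|\cdot\|_F$.

### 2.2. Kronecker products and vectorization

The tensor $\mathcal B\otimes\mathcal A$ is indexed in each mode by pairs $(i,j)\in[m]\times[n]$. Its entry at $((i_1,j_1),\dots,(i_k,j_k))$ is $\mathcal A(\mathbf i)\mathcal B(\mathbf j)$. It acts on vectors $\operatorname{vec}(X)$ with $X\in\mathbb R^{m\times n}$, where $\operatorname{vec}(uv^T)=v\otimes u$. Exchanging the two factors only permutes coordinates.

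On product vectors, the sum defining a contraction splits into a sum for $\mathcal A$ times a sum for $\mathcal B$. Thus, for any $p\le k$ contracted modes,

$$(\mathcal B\otimes\mathcal A)(v_1\otimes u_1,\dots,v_p\otimes u_p)=\mathcal B(v_1,\dots,v_p)\otimes\mathcal A(u_1,\dots,u_p).\tag{2.1}$$

Taking $p=k-1$ shows that Z-eigenpairs $(\lambda_A,u)$ and $(\lambda_B,v)$ always give a Z-eigenpair $(\lambda_A\lambda_B,\,v\otimes u)$. This secondary assertion of the original theorem is correct. It gives

$$\rho(\mathcal B\otimes\mathcal A)\ge\rho(\mathcal A)\rho(\mathcal B),\tag{2.2}$$

and it shows that products of dominant eigenpairs are dominant exactly when (1.1) holds.

For orthogonal $Q$, put $x_j=Xq_j$, so that $\operatorname{vec}(X)=\sum_jq_j\otimes x_j$. Expanding with (2.1) gives

$$(\mathcal B\otimes\mathcal A)\operatorname{vec}(X)^k=\sum_{\mathbf j\in[n]^k}\mathcal B_Q(\mathbf j)\,\mathcal A(x_{j_1},\dots,x_{j_k}).\tag{2.3}$$

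In particular, for $m=n$, $Q=I$, and $X=\operatorname{diag}(s)$,

$$(\mathcal B\otimes\mathcal A)\operatorname{vec}(X)^k=\sum_{\mathbf j}\mathcal A(\mathbf j)\mathcal B(\mathbf j)\,s(j_1)\cdots s(j_k).\tag{2.4}$$

## 3. The dominant eigenvector of a Kronecker product

### 3.1. An existing lemma with a short proof

The positive results need one fact, due to Banach (1938). Colley, Nassar, and Gleich cite it from Zhang, Ling, and Qi (2012). It carries the difficulty of the problem, so we prove it.

**Lemma 3.1.** *For all vectors $u_1,\dots,u_k$, we have $|\mathcal A(u_1,\dots,u_k)|\le\rho(\mathcal A)\|u_1\|\cdots\|u_k\|$.*

*Proof.* Let $M$ be the maximum of $|\mathcal A(u_1,\dots,u_k)|$ over unit vectors, and call a maximizing tuple *optimal*. For an optimal tuple with value $\mu=\pm M$, equality in Cauchy–Schwarz gives

$$\mathcal A(\cdot,u_2,\dots,u_k)=\mu u_1,\tag{3.1}$$

and likewise in every mode.

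By compactness, choose an optimal tuple for which $\|u_1+\dots+u_k\|$ is largest. If its vectors are all equal, then $M=\rho(\mathcal A)$ and we are done. Otherwise, reorder so that $u_1\ne u_2$. Write $u_1+u_2=tw$ with $\|w\|=1$ and $0\le t<2$, taking $w=u_1$ if $t=0$.

By (3.1), the matrix $S=\mathcal A(\cdot,\cdot,u_3,\dots,u_k)$ satisfies $Su_1=\mu u_2$ and $Su_2=\mu u_1$. Hence $Sw=\pm\mu w$, so $(w,w,u_3,\dots,u_k)$ and $(-w,-w,u_3,\dots,u_k)$ are both optimal. With $r=u_3+\dots+u_k$, their sums are $r\pm2w$. The original sum $r+tw$ lies strictly between these two points. By strict convexity of $\|\cdot\|^2$, one of them has larger norm, which is a contradiction. ∎

Replacing two vectors by their normalized sum is a classical step. See Bochnak and Siciak (1971), Pappas, Sarantopoulos, and Tonge (2007), and Hübener et al. (2009, Lemma 4). As we recall it, the first of these also selects an extremal tuple, using an auxiliary linear functional. The proof above is a compact variant of these arguments.

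### 3.2. Dominant Z-eigenpairs need not decouple

**Theorem 3.2.** *For every $k\ge3$ and $m,n\ge2$, there are real symmetric tensors with*

$$\rho(\mathcal A)=\rho(\mathcal B)=1\qquad\text{and}\qquad\rho(\mathcal B\otimes\mathcal A)\ge2^{(k-2)/2}>1 .$$

*No dominant eigenvector of this product has the form $v\otimes u$.*

*Proof.* Define a symmetric tensor of dimension 2 by

$$\mathcal C(x_1,\dots,x_k)=\operatorname{Re}\prod_{\ell=1}^k\bigl(x_\ell(1)+\mathrm i\,x_\ell(2)\bigr).$$

At $x=(\cos\theta,\sin\theta)$ we have $\mathcal Cx^k=\cos k\theta$, so $\rho(\mathcal C)=1$. An entry with $q$ indices equal to 2 is $\operatorname{Re}(\mathrm i^q)$, so $2^{k-1}$ entries are $\pm1$ and the rest vanish. By (2.4) with $X=I/\sqrt2$,

$$(\mathcal C\otimes\mathcal C)\operatorname{vec}(X)^k=2^{k-1}\cdot2^{-k/2}=2^{(k-2)/2}.$$

Pad $\mathcal C$ with zeros to obtain $\mathcal A$ and $\mathcal B$. By (2.1), every unit vector $v\otimes u$ gives a value of magnitude at most 1. ∎

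The tensor $\mathcal C$ is a standard example in the study of multilinear norms (Carando and Rodríguez, 2018, Lemma 4.2).

**The error in the original proof.** That proof writes (2.3) as $\sum_{\mathbf j}a_{\mathbf j}b_{\mathbf j}$. Here $a_{\mathbf j}$ is $\mathcal A$ evaluated on normalized columns of $X$, and $b_{\mathbf j}=\mathcal B(\mathbf j)\|x_{j_1}\|\cdots\|x_{j_k}\|$. From $|a_{\mathbf j}|\le\rho(\mathcal A)$ it infers

$$\Bigl|\sum_{\mathbf j}a_{\mathbf j}b_{\mathbf j}\Bigr|\le\rho(\mathcal A)\Bigl|\sum_{\mathbf j}b_{\mathbf j}\Bigr| .$$

This inference is invalid when the $b_{\mathbf j}$ have mixed signs. In the example of §1, the left side is $\sqrt2$ and the right side is $1/\sqrt2$.

### 3.3. When dominant Z-eigenpairs do decouple

Moving the absolute value inside the sum gives a correct theorem. For nonnegative $\mathcal B$, this is the estimate of Zhu, Chen, and Hayashi (2010, Thm. 5), and the original argument is also valid in that case.

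**Theorem 3.3.** *For all real symmetric $\mathcal A,\mathcal B$ and every orthogonal $Q$,*

$$\rho(\mathcal B\otimes\mathcal A)\le\rho(\mathcal A)\,\rho(|\mathcal B_Q|).$$

*Suppose that $\rho(|\mathcal B_Q|)\le\rho(\mathcal B)$ for some $Q$, as happens when $\mathcal B$ is nonnegative. Then any dominant eigenpairs $(\lambda_A,u)$ and $(\lambda_B,v)$ give a dominant eigenpair $(\lambda_A\lambda_B,\,v\otimes u)$ of $\mathcal B\otimes\mathcal A$.*

*Proof.* Let $\|X\|_F=1$ and $z(j)=\|Xq_j\|$, so that $\|z\|=1$. By (2.3) and Lemma 3.1,

$$|(\mathcal B\otimes\mathcal A)\operatorname{vec}(X)^k|\le\rho(\mathcal A)\sum_{\mathbf j}|\mathcal B_Q(\mathbf j)|\,z(j_1)\cdots z(j_k)\le\rho(\mathcal A)\,\rho(|\mathcal B_Q|).\tag{3.2}$$

Under the extra hypothesis, this and (2.2) give (1.1). ∎

**Corollary 3.4.** *Dominant eigenpairs decouple for every real symmetric $\mathcal A$ if $\mathcal B$ satisfies any one of the following:*

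- *(a) $\mathcal B$ is nonnegative in some orthonormal basis;*
- *(b) $\mathcal B$ is diagonal in some orthonormal basis;*
- *(c) $\rho(\mathcal B)^2\ge\frac{2k-2}{3k-2}\,\|\mathcal B\|_F^2$.*

*For each $k\ge3$, the constant in (c) cannot be lowered.*

*Proof.* In case (a), $|\mathcal B_Q|=\mathcal B_Q$. In case (b), since $k\ge2$, we have $\rho(|\mathcal B_Q|)=\max_j|\mathcal Bq_j^k|\le\rho(\mathcal B)$. Case (c) and its sharpness are a one-variable calculation, given in §A.1. ∎

**Observations.** Case (b) includes all symmetric matrices and all tensors of dimension 1. Together with Theorem 3.2, this shows that the original statement holds for all tensors of a given size exactly when $k=2$ or $\min(m,n)=1$.

Any proof of the nonnegative case must also prove Lemma 3.1. To see this, let $\mathcal B$ have entry 1 at the permutations of $(1,\dots,k)$ and 0 elsewhere. Then $\rho(\mathcal B)=k!\,k^{-k/2}$ by the AM–GM inequality. For unit vectors $u_\ell$ and $X=k^{-1/2}[u_1\ \cdots\ u_k]$, the value of (2.3) is $\rho(\mathcal B)\,\mathcal A(u_1,\dots,u_k)$. So (1.1) for this $\mathcal B$ implies the lemma.

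### 3.4. A bound under the original hypotheses

**Theorem 3.5.** *Let $\mathcal A,\mathcal B$ be real symmetric, and let $\operatorname{vec}(X)$ be a dominant eigenvector of $\mathcal B\otimes\mathcal A$. With $r=\operatorname{rank}X\le\min(m,n)$,*

$$\rho(\mathcal A)\rho(\mathcal B)\le\rho(\mathcal B\otimes\mathcal A)\le r^{(k-2)/2}\rho(\mathcal A)\rho(\mathcal B).$$

*Proof.* The lower bound is (2.2). For the upper bound, the singular value decomposition gives $x=\operatorname{vec}(X)=\sum_{i=1}^r\sigma_i\,v_i\otimes u_i$, with unit vectors $u_i,v_i$ and $\sum\sigma_i^2=1$. Expand $x$ in the last $k-2$ modes only. By (2.1),

$$(\mathcal B\otimes\mathcal A)x^k=\sum_{i_3,\dots,i_k}\sigma_{i_3}\cdots\sigma_{i_k}\;x^T\bigl[\mathcal B(\cdot,\cdot,v_{i_3},\dots,v_{i_k})\otimes\mathcal A(\cdot,\cdot,u_{i_3},\dots,u_{i_k})\bigr]x .$$

Each bracket is a Kronecker product of two matrices. By Lemma 3.1, their operator norms are at most $\rho(\mathcal B)$ and $\rho(\mathcal A)$. Since $\|T\otimes S\|_2=\|T\|_2\|S\|_2$, the sum has magnitude at most $\rho(\mathcal A)\rho(\mathcal B)(\sum_i\sigma_i)^{k-2}$. Finally, $\sum_i\sigma_i\le\sqrt r$. ∎

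**Observations.** Theorem 3.2 shows that the factor $\min(m,n)^{(k-2)/2}$ is attained when $\min(m,n)=2$. In all dimensions it is attained up to a constant depending on $k$ (§A.2). For those examples, with $k\ge3$ fixed, Theorem 3.5 forces every dominant eigenvector to have rank proportional to $\min(m,n)$. So for signed tensors the dominant eigenvector need not even have low rank.

## 4. Consequences for higher-order graph alignment

The TAME algorithm (Mohammadi et al., 2017) works with $\mathcal B\otimes\mathcal A$, where the factors are the motif adjacency tensors of two graphs. Colley, Nassar, and Gleich use decoupling to motivate their Λ-TAME heuristic. Adjacency tensors are nonnegative, so Theorem 3.3 supplies what that application needs.

In this setting more is true: there are no other dominant eigenvectors. The following lemma also follows from a result on complex tensors (Hübener et al., 2009, Lemma 1; Carando and Rodríguez, 2018, Prop. 3.1). We give a direct proof.

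**Lemma 4.1.** *If $k\ge3$ and $\mathcal A$ is nonzero and nonnegative, then the vectors in any optimal tuple agree up to sign.*

*Proof.* Scale so that $\rho(\mathcal A)=1$. By nonnegativity and Lemma 3.1, complex unit vectors satisfy

$$|\mathcal A(\zeta_1,\dots,\zeta_k)|\le\mathcal A(|\zeta_1|,\dots,|\zeta_k|)\le1 .$$

Suppose that $(u_1,\dots,u_k)$ is optimal and $u_1\ne\pm u_2$. We first show that $u_3$ is orthogonal to $u_1$ and $u_2$. Put $\mathcal T=\mathcal A(\cdot,\cdot,\cdot,u_4,\dots,u_k)$, and choose the sign of $u_3$ so that $\mathcal T(u_1,u_2,u_3)=1$. Let $w$ and $d$ be the normalizations of $u_1+u_2$ and $u_1-u_2$, which are orthogonal.

By (3.1), the matrix $\mathcal T(\cdot,\cdot,u_3)$ exchanges $u_1$ and $u_2$. Hence $\mathcal T(w,w,u_3)=1$ and $\mathcal T(d,d,u_3)=-1$. Applying (3.1) to these two optimal tuples gives

$$\mathcal T(w,w,\cdot)=u_3,\qquad\mathcal T(d,d,\cdot)=-u_3 .$$

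For $\zeta=(w+\mathrm i d)/\sqrt2$, the vector $\mathcal T(\zeta,\zeta,\cdot)=u_3+\mathrm i\,\mathcal T(w,d,\cdot)$ has norm at most 1. So $\mathcal T(w,d,\cdot)=0$. Therefore $u_3^Td=\mathcal T(w,w,d)=0$ and $u_3^Tw=-\mathcal T(d,d,w)=0$, which proves the orthogonality.

Now $(w,u_3,w,u_4,\dots,u_k)$ is also optimal, and $w\ne\pm u_3$. The same conclusion applied to this tuple says that $w$ is orthogonal to itself, which is impossible. ∎

**Theorem 4.2.** *Let $k\ge3$, and let $\mathcal A$ and $\mathcal B$ be symmetric, nonzero, and nonnegative. The dominant eigenvectors of $\mathcal B\otimes\mathcal A$ are exactly the products $v\otimes u$ of dominant eigenvectors of $\mathcal B$ and $\mathcal A$.*

*Proof.* These products are dominant by Theorem 3.3. Conversely, let $\operatorname{vec}(X)$ be dominant. Then both inequalities in (3.2), with $Q=I$, are equalities. So $\mathcal Bz^k=\rho(\mathcal B)$. Moreover, whenever $\mathcal B(\mathbf j)z(j_1)\cdots z(j_k)>0$, the normalized columns $x_{j_1},\dots,x_{j_k}$ form an optimal tuple for $\mathcal A$. By Lemma 4.1, these columns are parallel.

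Group the nonzero columns of $X$ into classes of parallel vectors, and split $z=z_1+\dots+z_s$ accordingly. Each nonzero term of $\mathcal Bz^k$ involves only one class, so

$$\rho(\mathcal B)=\sum_c\mathcal Bz_c^k\le\rho(\mathcal B)\sum_c\|z_c\|^k .$$

Since $\rho(\mathcal B)>0$, $\sum_c\|z_c\|^2=1$, and $k>2$, there is only one class. Thus $X=uv^T$ for unit vectors $u,v$. Then $|\mathcal Au^k|\,|\mathcal Bv^k|=\rho(\mathcal A)\rho(\mathcal B)>0$, so both are dominant. ∎

**Observations.** The theorem fails for $k=2$, since every unit vector is dominant for $I\otimes I$. It also fails if only one factor is nonnegative. Take $\mathcal A=\mathcal C$ with $k=3$, and let $\mathcal B$ be the adjacency tensor of one triangle. The rank 2 matrix $X=3^{-1/2}[e_1\ \ e_2\ \ {-e_2}]$ attains the maximum $6\cdot3^{-3/2}$.

## 5. Discussion

Symmetry alone does not give decoupling. Nonnegativity of one factor does, and for $k\ge3$ nonnegativity of two nonzero factors makes every dominant eigenvector a product. The counterexamples therefore do not affect the graph matching algorithms of Colley, Nassar, and Gleich.

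One question we leave open is which tensors $\mathcal B$ decouple against every $\mathcal A$. Theorem 3.3 gives a sufficient condition, and the tensor $\mathcal C$ gives a necessary one. By (2.3), $(\mathcal B\otimes\mathcal C)\operatorname{vec}(X)^k=\operatorname{Re}\mathcal B\zeta^k$, where $\zeta(j)=X(1,j)+\mathrm iX(2,j)$. So the maximum of $|\mathcal B\zeta^k|$ over complex unit vectors must equal $\rho(\mathcal B)$. We do not have an exact criterion.

## Appendix A. Additional proofs

### A.1. The threshold in Corollary 3.4(c)

We may assume that $\rho(\mathcal B)=1$. Choose $Q$ so that $q_1$ is a dominant eigenvector. Then $|\mathcal B_Q(1,\dots,1)|=1$, and the eigenvector equation makes every entry with exactly one index different from 1 vanish. By (c), the squares of the remaining entries sum to at most $k/(2k-2)$.

Let $z$ be a unit vector and put $c=|z(1)|$. Over the positions $\mathbf j$ with at least two indices different from 1, the squares of $z(j_1)\cdots z(j_k)$ sum to

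$$p(c)=1-c^{2k}-kc^{2k-2}(1-c^2).$$

By Cauchy–Schwarz,

$$\bigl|\,|\mathcal B_Q|z^k\bigr|\le c^k+\sqrt{\tfrac{k}{2k-2}\,p(c)} .$$

The right side is at most 1 provided that $g(c)=\frac{2k-2}{k}(1-c^k)^2-p(c)$ is nonnegative. We have $g(1)=0$ and

$$g'(c)=-2(k-1)c^{k-1}\bigl[\,2+(k-2)c^k-kc^{k-2}\,\bigr].$$

The bracket is nonnegative by AM–GM applied to two copies of 1 and $k-2$ copies of $c^k$. So $g\ge0$ on $[0,1]$. Hence $\rho(|\mathcal B_Q|)\le1$, and Theorem 3.3 applies.

For sharpness, let $k\ge3$ and take $a$ slightly larger than $1/(k-1)$. Define a symmetric tensor of dimension 2 by

$$\mathcal Bx^k=x(1)^k-a\tbinom k2x(1)^{k-2}x(2)^2 .$$

The two terms never have the same strict sign. On the unit circle, the second has magnitude at most $a(k-1)(1-2/k)^{(k-2)/2}<1$. So $\rho(\mathcal B)=1$. Also $\|\mathcal B\|_F^2=1+\binom k2a^2$, which tends to $\frac{3k-2}{2k-2}$ as $a$ decreases to $1/(k-1)$.

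By (2.4) with $X=\operatorname{diag}(\cos\theta,\sin\theta)$,

$$(\mathcal B\otimes\mathcal C)\operatorname{vec}(X)^k=\cos^k\theta+a\tbinom k2\cos^{k-2}\theta\,\sin^2\theta=1+\tfrac k2\bigl((k-1)a-1\bigr)\theta^2+O(\theta^4).$$

This exceeds 1 for small $\theta\ne0$, so (1.1) fails. ∎

### A.2. The exponent in Theorem 3.5

We show that in every dimension $d$ there is a nonzero symmetric $\mathcal A$ with

$$\rho(\mathcal A\otimes\mathcal A)\ge\frac{d^{(k-2)/2}}{8\,k!\log(10k)}\,\rho(\mathcal A)^2 .$$

Padding with zeros then covers all $m,n$ with $\min(m,n)=d$. The construction is a symmetric version of the random one of Zhu, Chen, and Hayashi (2010, §5). It uses two standard facts (Vershynin, 2018, Thm. 2.2.2 and Cor. 4.2.13):

- Independent uniform signs $\epsilon_i$ satisfy $\Pr(|\sum\epsilon_ic_i|>t)\le2\exp\bigl(-t^2/(2\sum c_i^2)\bigr)$.
- The unit sphere of $\mathbb R^d$ has a $\delta$-net with at most $(1+2/\delta)^d$ points.

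Give $\mathcal A$ entries $\pm1$, with one independent uniform sign for each permutation class of indices. By (2.4) with $X=I/\sqrt d$, we always have $\rho(\mathcal A\otimes\mathcal A)\ge d^{k/2}$.

Each class has at most $k!$ members. So for a unit vector $y$, the value $\mathcal Ay^k$ is a sum $\sum\epsilon_ic_i$ with $\sum c_i^2\le k!$. Take a net with $\delta=1/(2k)$, and put $t^2=2\,k!\,d\log(10k)$. The probability that $|\mathcal Ay^k|>t$ at some net point is at most $2\bigl((1+4k)/(10k)\bigr)^d<1$. Fix signs for which this does not happen.

Changing one argument at a time and applying Lemma 3.1 gives $|\mathcal Ax^k-\mathcal Ay^k|\le k\rho(\mathcal A)\|x-y\|$ for unit vectors $x,y$. Hence $\rho(\mathcal A)\le t+\rho(\mathcal A)/2$. So $\rho(\mathcal A)^2\le8\,k!\,d\log(10k)$, which gives the claim. ∎
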